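\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Cut time and optimal synthesis on the universal cover of the 4D Lie group modelling orientation and phase in $V1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study shortest paths on the group $G=SE(2)\times S^1$, which models position, orientation and phase in the primary visual cortex at a fixed spatial frequency. We consider the left-invariant sub-Riemannian metrics in which the three horizontal fields of the model are orthogonal and motion along a contour costs no more than motion across it. On the universal cover of $G$ we compute the cut time of every geodesic. We also show that shortest paths from the identity are unique outside two explicit hypersurfaces, and that the squared distance is a convex function of the phase. The distance on $G$ itself is then the least of four distances on the cover. As an application, we solve the minimum energy problem for a two-parameter family of linear control systems on the cover.
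\end{abstract}

\section{Introduction}

A simple cell of the primary visual cortex $V1$ responds to a stimulus with a given retinal position and orientation \cite{HW}, and it is also tuned to frequency and phase. In the geometric models of $V1$, these features are the coordinates of a manifold, the connections between cells form a distribution, and an interrupted stimulus is completed along a shortest horizontal path. To know what such a model predicts, one has to know which geodesics are shortest, and for how long.

If only position and orientation are kept, one obtains the model of Petitot--Tondut \cite{PT} and Citti--Sarti \cite{CS} on $SE(2)$. Its shortest paths were determined by Moiseev and Sachkov \cite{MS,S1,S2}, and the consequences for contour completion were drawn in \cite{BDRS}. Baspinar, Sarti and Citti \cite{BSC} added frequency and phase. At a fixed frequency their model is the solvable group $G=SE(2)\times S^1$ with a distribution of rank three. Da Silva, Kizil and Ayala \cite{DKA} recently took this group as the state space of linear control systems, and asked which states can be reached from a given one.

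Here we ask how a state is reached at least cost. Exact cut times are known for few sub-Riemannian structures with non-elementary geodesics. Besides $SE(2)$, the main examples include the Engel and Cartan groups \cite{AS,AH}, which are nilpotent. As far as we know, the cut time has not been found for any metric of the model with phase.

We treat all the metrics $w_1u_1^2+w_2u_2^2+w_3u_3^2$ with positive weights and $w_1\le w_3$, where $u_1,u_2,u_3$ are the speeds along the contour, in orientation, and across the contour. Equal weights are included. On the universal cover $\widetilde G$, where orientation and phase are real numbers, our main result (Theorem \ref{main}) is the following.
\begin{itemize}
\item A geodesic minimizes length for all time if and only if its orientation is monotone.
\item Otherwise the orientation is periodic. The cut time is then the smaller of the period and twice the first positive zero of an explicit function.
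\item Outside two explicit hypersurfaces, the shortest path from the identity is unique and the distance is real analytic.
\item The squared distance is a convex function of the phase.
\end{itemize}
On $G$ this reduces the computation of the distance to a comparison of four candidates. We do not obtain a closed formula for the cut time on $G$, and we do not treat $w_1>w_3$ or a variable frequency.

The overall scheme, which consists of reflections, a bound for conjugate points and a covering argument, is that of Sachkov \cite{MS,S1,S2} and Sachkov--Sachkova \cite{SS}. Replacing the vertical coordinate by a multiplier is the usual magnetic description of corank one problems \cite{Mo}. Two further ingredients make the scheme work here. First, the magnetic problem has a proper exponential map, and we prove that it has the same minimizers as the original problem. Second, although the orientation obeys a pendulum equation with two harmonics, we find two functions of an arc of this pendulum which are unchanged when the arc slides along its orbit. They give the Maxwell time, and they reduce the conjugate point estimate to the sign of two terms. No Jacobian of elliptic functions has to be estimated.

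The paper has four sections. Section 2 describes the model and the magnetic problem. Section 3 studies the geodesics, the two invariants and the symmetries. Section 4 proves the main theorem and applies it to $G$ and to linear control systems.

\section{Set up}

Fix a frequency $\omega>0$. In coordinates $(\theta,x,y,s)$, the horizontal fields of \cite{BSC} are
$$X_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\qquad X_2=\partial_\theta,\qquad X_3=-\sin\theta\,\partial_x+\cos\theta\,\partial_y+\omega\,\partial_s .$$
We give $u_1X_1+u_2X_2+u_3X_3$ the squared norm $w_1u_1^2+w_2u_2^2+w_3u_3^2$, and we assume throughout that
\begin{equation}\label{hyp}
w_1,w_2,w_3>0,\qquad b:=w_3/w_1-1\ge 0 .
\end{equation}
Divide the metric by $w_2$, put $z=\sqrt{w_3/w_2}\,(y-ix)$ and $\sigma=\sqrt{w_3/w_2}\,s/\omega$, and rescale $X_1,X_3$ accordingly. Then $\widetilde G=\mathbb R\times\mathbb C\times\mathbb R$, with the product
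$$(\theta,z,\sigma)(\theta',z',\sigma')=(\theta+\theta',\,z+e^{i\theta}z',\,\sigma+\sigma'),$$
and horizontal curves and their speed are given by
\begin{equation}\label{system}
\dot\theta=u_2,\quad \dot z=(u_3-iu_1)e^{i\theta},\quad \dot\sigma=u_3,\qquad |u|^2=\frac{u_1^2}{1+b}+u_2^2+u_3^2 .
\end{equation}
The group $G$ is obtained by taking $\theta$ modulo $2\pi$ and $\sigma$ modulo $\Lambda=2\pi\sqrt{w_3/w_2}/\omega$.

The fields $X_1,X_2,X_3,[X_1,X_2]$ span the tangent space and are left-invariant. Hence the sub-Riemannian distance is finite, continuous and attained \cite{ABB}. We write $d(g)$ for the distance in $\widetilde G$ from the identity to $g$. Unless stated otherwise, curves start at the identity and shortest paths have constant speed. Two objects will recur:
$$m(\theta,z)=\mathrm{Im}\,(e^{-i\theta/2}z),\qquad \Omega=\{(\theta,z)\in\mathbb R\times\mathbb C:\ \theta\, m(\theta,z)\neq0\}.$$
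The set $\Omega$ is open and dense. It has four connected components, given by the signs of $\theta$ and $m$.

\begin{definition}
For $k\in\mathbb R$, the $k$-action of a horizontal curve on $[0,T]$ is
$$\mathcal A_k=\int_0^T\Big(\tfrac12|u|^2-ku_3\Big)dt=\tfrac12\int_0^T|u|^2dt-k\sigma(T).$$
The curve is $k$-minimizing on $[0,T]$ if it minimizes $\mathcal A_k$ among the curves on $[0,T]$ with the same $\theta(T)$ and $z(T)$. The final phase $\sigma(T)$ is free.
\end{definition}

A $k$-minimizing curve minimizes $\int|u|^2$ among the curves with the same endpoint in $\widetilde G$, so it is a shortest path.

Let $\langle\cdot,\cdot\rangle$ be the Euclidean product on $\mathbb C$ and let $n=e^{i\theta}$. Let $M=M(\theta)$ be the symmetric operator with $Mn=n$ and $M(in)=(1+b)\,in$. Then $u_3=\langle n,\dot z\rangle$ and $|u|^2=\dot\theta^2+\langle M^{-1}\dot z,\dot z\rangle$. Thus $\mathcal A_k$ is an unconstrained problem for the curve $(\theta,z)$, whose Lagrangian is a complete Riemannian kinetic energy plus a bounded one-form. We use the following classical facts about such problems \cite{BGH,GH}.
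\begin{itemize}
\item[(a)] Minimizers exist between any two points, and they solve the Euler--Lagrange equations. An extremal which is a limit of minimizing extremals is minimizing.
\item[(b)] If the second variation on $[0,T]$ is nonnegative, as it is for a minimizer, then $(0,T)$ contains no conjugate time. If $(0,T]$ contains no conjugate time, then the second variation is positive definite.
\end{itemize}
In what follows, conjugate times always refer to $\mathcal A_k$ with $k$ fixed.

For $q\in\mathbb C$ put $U(\theta,q)=\frac12\langle M(kn-q),kn-q\rangle$. Completing the square gives, for every constant $q$,
\begin{equation}\label{square}
\tfrac12|u|^2-ku_3=\tfrac12\dot\theta^2-U-\langle q,\dot z\rangle+\tfrac12\big\langle M^{-1}(\dot z+\nabla_qU),\,\dot z+\nabla_qU\big\rangle .
\end{equation}
The Euler--Lagrange equations say that, for some constant $q$,
\begin{equation}\label{EL}
\ddot\theta=-U_\theta,\qquad \dot z=-\nabla_qU=M(kn-q).
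\end{equation}
The horizontal lifts of their solutions are exactly the normal sub-Riemannian geodesics. We denote by $\gamma_\lambda$ the one with parameter $\lambda=(k,q,\dot\theta(0))\in\mathbb R\times\mathbb C\times\mathbb R=\mathbb R^4$. It is analytic, has constant speed, and satisfies $\gamma_{c\lambda}(t)=\gamma_\lambda(ct)$ for $c>0$. Since $M^{-1}\dot z=kn-q$, a geodesic with nonconstant $\theta$ determines $\lambda$.

\begin{definition}
The cut time $t_{\rm cut}(\lambda)$ is the supremum of the $T$ such that $\gamma_\lambda|_{[0,T]}$ is a shortest path in $\widetilde G$.
\end{definition}

\section{The geodesics of $\widetilde G$ and their symmetries}

\subsection{The pendulum}

Write $q=\rho e^{i\chi}$ with $\rho$ real, and put
$$\psi=\theta-\chi,\qquad A=k\rho,\qquad B=b\rho^2\ge0,\qquad V(\psi)=-A\cos\psi-\tfrac B2\cos^2\psi .$$
Then $U-V$ is independent of $\theta$, and (\ref{EL}) becomes
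\begin{equation}\label{pend}
\ddot\psi=-(A+B\cos\psi)\sin\psi,\qquad
\dot z=e^{i\chi}\big((k+b\rho\cos\psi)e^{i\psi}-(1+b)\rho\big).
\end{equation}
In particular $u_1=-(1+b)\rho\sin\psi$. The energy $h=\frac12\dot\psi^2+V(\psi)$ is constant. We call $\lambda$ \emph{trapped} if $h<\max V$. This is an open condition, and it implies $\rho\ne0$.

\begin{proposition}\label{free}
If $\lambda$ is not trapped, then $\theta$ is monotone and $\gamma_\lambda$ is $k$-minimizing on every interval $[0,T]$.
\end{proposition}

\begin{proof}
The velocity $\dot\psi$ can vanish only at a maximum of $V$, and then $\psi$ is constant. Hence $\dot\psi=\epsilon\sqrt{2(h-V(\psi))}$ with a fixed sign $\epsilon$. Any function $\psi(t)$ satisfies the classical calibration inequality
$$\tfrac12\dot\psi^2-V(\psi)\ \ge\ \epsilon\sqrt{2(h-V(\psi))}\,\dot\psi-h,$$
and equality holds along $\gamma_\lambda$. The integrals of the right-hand side and of $\langle q,\dot z\rangle$ depend only on $T$ and the endpoints. The last term of (\ref{square}) is nonnegative and vanishes along $\gamma_\lambda$. The claim follows.
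\end{proof}

\medskip

Now let $\lambda$ be trapped. By (\ref{hyp}), $V$ is a concave function of $\cos\psi$. So the component of $\{V\le h\}$ which contains the trajectory is an interval centered at a multiple of $\pi$. Replacing $(\rho,\chi)$ by $((-1)^j\rho,\chi+j\pi)$, we always arrange that this interval is $[-\psi_*,\psi_*]$, with $0\le\psi_*<\pi$. By concavity, $A+B\cos\psi>0$ on it. Locally, these choices depend continuously on $\lambda$.

Let $\Psi$ be the solution of the pendulum equation with $\Psi(0)=\psi_*$ and $\dot\Psi(0)=0$. If $\psi_*>0$, let $4K$ be its least period. Then $\Psi$ is even, decreases strictly on $[0,2K]$, and satisfies $\Psi(t+2K)=-\Psi(t)$. Define
\begin{equation}\label{PF}
P(r)=-\frac{\dot\Psi(r)}{\sin\Psi(r)},\qquad F(r)=P(r)\cos\Psi(r)-\int_0^rf(\Psi(t))\,dt,
\end{equation}
where
$$f(\psi)=A\cos\psi+B\cos^2\psi-(1+b)\rho^2 .$$
If $\psi_*=0$, put $\nu=\sqrt{A+B}$, $K=\pi/(2\nu)$ and $P(r)=\nu\tan\nu r$, and define $F$ by the same formula. In both cases $P$ is odd and $2K$-periodic, with poles at the odd multiples of $K$.

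\begin{lemma}\label{period}
Let $\lambda$ be trapped, and put $R(x)=A^2+(x^2+B)(x^2-2h)$.
\begin{enumerate}
\item $R>0$ on $\mathbb R$, $\dot P=\sqrt{R(P)}$, and $K=\int_0^\infty R(x)^{-1/2}dx$.
\item If $\psi_*>0$ and $A,B$ are kept fixed, then $\partial_hK>0$, and $\partial_h\big(P(r)^2\big)>0$ for $K<r<2K$.
\item $F>0$ on $(0,K)$, and $F$ increases strictly from $-\infty$ to $+\infty$ on $(K,3K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $h=V(\psi_*)$, we have
$$R(x)=\big(A+(x^2+B)\cos\psi_*\big)^2+x^2(x^2+B)\sin^2\psi_*>0 .$$
With $c=\cos\Psi$, the pendulum equation and the energy give
$$\dot c=P(1-c^2),\qquad \dot P=A+(P^2+B)c,\qquad P^2(1-c^2)=2h+2Ac+Bc^2 .$$
Squaring the second identity and using the third gives $\dot P^2=R(P)$. Moreover $P(0)=0$, $\dot P(0)>0$, and the first positive pole of $P$ is $K$. This proves 1.

We have $\partial_hR^{-1/2}=(x^2+B)R^{-3/2}>0$ for $x\ne0$, so $\partial_hK>0$. For $K<r<2K$ we have $|P(r)|=P(2K-r)$, that is,
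$$r=K+\int_{|P(r)|}^\infty R(x)^{-1/2}dx .$$
Differentiating in $h$ at fixed $r$ gives $\partial_h|P(r)|>0$, which proves 2.

Finally, the identities above give $\dot F=P^2+(1+b)\rho^2>0$. Since $F(0)=0$, and $\cos\Psi=1$ at the poles of $P$, item 3 follows.
\end{proof}

\begin{definition}\label{tstar}
For trapped $\lambda$, let $r_1$ be the unique zero of $F$ in $(K,3K)$, and put
$$t_*(\lambda)=\min\{2r_1,\,4K\}.$$
For any other $\lambda$, put $t_*(\lambda)=+\infty$.
\end{definition}

Note that $t_*(c\lambda)=t_*(\lambda)/c$ for $c>0$.

\begin{lemma}\label{cont}
The function $t_*:\mathbb R^4\to(0,+\infty]$ is continuous.
\end{lemma}

\begin{proof}
On the trapped set, Lemma \ref{period} shows that $K$ is continuous, that $F$ is jointly continuous in $(\lambda,r)$ away from its poles, and hence that $r_1$ is continuous.

Suppose that trapped parameters converge to one which is not trapped, so that $h=\max V$ in the limit. If $B\le|A|$, then $h=|A|-B/2$ and $R=(x^2+B-|A|)^2$. If $B>|A|$, then $h=A^2/(2B)$ and $R(0)=0$. In both cases the limiting polynomial has a multiple zero in $[0,\infty)$. By Fatou's lemma $K\to\infty$, and so $t_*>2K\to\infty$.
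\end{proof}

\subsection{Two invariants of an arc}

Let $\lambda$ be trapped with $\psi_*>0$, and consider $\gamma_\lambda$ on $[0,T]$, where $T=2r$. For some $\tau$ we have $\psi(t)=\Psi(\tau-r+t)$. Define the following functions of $(\tau,r)$:
$$\alpha=\frac{\Psi(\tau+r)-\Psi(\tau-r)}2,\qquad \beta=\frac{\Psi(\tau+r)+\Psi(\tau-r)}2,\qquad I=\int_{\tau-r}^{\tau+r}f(\Psi)\,dt .$$
Subscripts denote partial derivatives. We have $\alpha_\tau=\beta_r$ and $\beta_\tau=\alpha_r$. Also $|\beta|<\pi$, and $\beta=0$ exactly when $r$ or $\tau$ is an odd multiple of $K$. Integrating (\ref{pend}) gives
\begin{equation}\label{end}
\theta(T)=2\alpha=2(\chi+\beta),\qquad z(T)=\rho^{-1}e^{i\chi}(I-2i\beta_r).
\end{equation}

\begin{proposition}\label{inv}
Suppose that $r$ is not an odd multiple of $K$. Where $\beta\ne0$, the function $\Pi=\beta_r/\sin\beta$ satisfies
\begin{equation}\label{twoinv}
\Pi^2-B\sin^2\alpha=P(r)^2,\qquad \tfrac12I+\Pi\cos\beta=-F(r).
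\end{equation}
Consequently, for every $\tau$,
\begin{equation}\label{mform}
\rho\, m(\theta(T),z(T))=2F(r)\sin\beta .
\end{equation}
\end{proposition}

\begin{proof}
Subtract the values at $\tau+r$ and $\tau-r$ of the pendulum equation, of the energy, and of $f(\Psi)$. This gives, respectively,
\begin{align*}
\beta_{r\tau}&=-\sin\alpha\,(A\cos\beta+B\cos\alpha\cos2\beta),\\
\alpha_r\beta_r&=-\sin\alpha\sin\beta\,(A+B\cos\alpha\cos\beta),\\
\tfrac12I_\tau&=-\sin\alpha\sin\beta\,(A+2B\cos\alpha\cos\beta).
\end{align*}
From the first two identities,
$$\Pi_\tau=\frac{\beta_{r\tau}}{\sin\beta}-\frac{\alpha_r\beta_r\cos\beta}{\sin^2\beta}=B\sin\alpha\cos\alpha\sin\beta .$$
Therefore $\Pi\,\Pi_\tau=B\sin\alpha\cos\alpha\;\alpha_\tau$, and
$$(\Pi\cos\beta)_\tau=B\sin\alpha\cos\alpha\sin\beta\cos\beta-\alpha_r\beta_r=-\tfrac12I_\tau .$$
So both left-hand sides in (\ref{twoinv}) are constant for $\tau\in(-K,K)$. They are also $2K$-periodic in $\tau$. At $\tau=0$ we have $\alpha=0$, $\beta=\Psi(r)$ and $\Pi=-P(r)$, which gives their values.

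By (\ref{end}), $\rho\,m=-I\sin\beta-2\beta_r\cos\beta$. This gives (\ref{mform}) when $\beta\neq0$, and the remaining values of $\tau$ follow by continuity.
\end{proof}

\subsection{Reflections}

Consider the following two involutions on the controls over $[0,T]$. Their effect on the endpoint, shown on the right, follows from (\ref{system}).
\begin{align*}
S_1:\ u(t)&\mapsto(u_1,-u_2,u_3)(T-t), & (\theta,z,\sigma)&\mapsto(-\theta,\,e^{-i\theta}z,\,\sigma),\\
S_2:\ u(t)&\mapsto(-u_1,u_2,u_3)(T-t), & (\theta,z,\sigma)&\mapsto(\theta,\,e^{i\theta}\bar z,\,\sigma).
\end{align*}
Both preserve the length and every $\mathcal A_k$, so they send extremals of $\mathcal A_k$ to extremals of $\mathcal A_k$. The endpoint is fixed by $S_1$ if $\theta=0$, and by $S_2$ if $m=0$.

\begin{proposition}\label{maxwell}
Let $\lambda$ be trapped. Then $(\theta(t_*),z(t_*))\notin\Omega$, and $\gamma_\lambda$ is not $k$-minimizing on $[0,T]$ for any $T>t_*$.
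\end{proposition}

\begin{proof}
If $t_*=4K$ or $\psi_*=0$, then $\theta(t_*)=0$. Otherwise $t_*=2r_1$, and $m=0$ at that time by (\ref{mform}). This proves the first claim. It also shows that one of $S_1,S_2$, applied on $[0,t_*]$, gives a geodesic $\gamma_{\tilde\lambda}$ with the same $k$, the same endpoint and the same action.

Suppose that $\tilde\lambda\neq\lambda$ and that $\gamma_\lambda$ is $k$-minimizing on $[0,T]$, with $T>t_*$. Following $\gamma_{\tilde\lambda}$ up to time $t_*$ and $\gamma_\lambda$ afterwards gives another minimizer. It solves the Euler--Lagrange equations and agrees with $\gamma_\lambda$ on $[t_*,T]$, hence everywhere. This is a contradiction.

An arc fixed by $S_1$ has $u_2=0$ at its midpoint, and an arc fixed by $S_2$ has $u_1=0$ there. Hence $\tilde\lambda\ne\lambda$ whenever $\psi_*>0$ and $\tau\notin K\mathbb Z$. Such parameters are dense in the trapped set, because $t_*$ does not depend on the starting point on the pendulum orbit.

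Now approximate an arbitrary trapped $\lambda$ by such parameters $\lambda_j$, using the same reflection for all $j$. By Lemma \ref{cont}, $\tilde\lambda_j$ converges to a parameter $\tilde\lambda$ with the same $k$, endpoint and action as $\lambda$ at time $t_*(\lambda)$. If $\tilde\lambda\ne\lambda$, the argument above applies. If $\tilde\lambda=\lambda$, then the map $(t,\lambda)\mapsto(t,k,\theta(t),z(t))$ is not locally injective at $(t_*,\lambda)$. Then $t_*$ is a conjugate time, and fact (b) concludes the proof.
\end{proof}

\section{Optimality: cut time and shortest paths}

\subsection{Conjugate points}

\begin{proposition}\label{conj}
For every $\lambda$, the interval $(0,t_*(\lambda))$ contains no conjugate time.
\end{proposition}

\begin{proof}
By fact (b), it suffices to show that the second variation on $[0,T]$ is nonnegative whenever $T=2r<t_*$. If $\lambda$ is not trapped, this follows from Proposition \ref{free}. Nonnegativity passes to limits and $t_*$ is continuous, so we may assume that $\lambda$ is trapped and that
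$$\psi_*>0,\qquad \tau\notin K\mathbb Z,\qquad \dot\Psi(t_0)\neq0,\quad\text{where } t_0=\tau-r .$$

\emph{Step 1: a lower bound.} Let $(\eta,\zeta)$ be a variation of $(\theta,z)$ which vanishes at $0$ and $T$. Put
$$L(\eta,\eta')=\int_0^T\big(\dot\eta\dot\eta'-V''(\psi)\eta\eta'\big)dt,\qquad
\ell\eta=-\int_0^T\eta\,\nabla_qU_\theta\,dt,\qquad \overline M=\int_0^TM\,dt .$$
By (\ref{square}), the second variation is
$$\delta^2\mathcal A_k=L(\eta,\eta)+\int_0^T\langle M^{-1}w,w\rangle\,dt,\qquad w=\dot\zeta+\eta\,\nabla_qU_\theta .$$
We have $\int w=-\ell\eta$, and $\langle M^{-1}w,w\rangle\ge-2\langle w,v\rangle-\langle Mv,v\rangle$ for every $v\in\mathbb C$. Hence
\begin{equation}\label{lower}
\delta^2\mathcal A_k\ \ge\ L(\eta,\eta)+2\langle\ell\eta,v\rangle-\langle\overline Mv,v\rangle\qquad\text{for every }v\in\mathbb C .
\end{equation}

\emph{Step 2: the index of $L$.} Regard $\Psi$ as a function of $t$ and $h$, with $A,B$ fixed. Both $\dot\Psi$ and $\Psi_h$ solve $\ddot j+V''(\Psi)j=0$. Differentiating the energy in $h$ gives $\dot\Psi\dot\Psi_h-\ddot\Psi\Psi_h=1$. So
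$$j(t)=\dot\Psi(t_0)\Psi_h(t)-\Psi_h(t_0)\dot\Psi(t)$$
is the solution with $j(t_0)=0$ and $\dot j(t_0)=1$. Differentiating the identities $\Psi(t+2K)=-\Psi(t)$ and $\Psi(t+4K)=\Psi(t)$ in $h$, and using Lemma \ref{period}, we get
$$j(t_0+2K)=2K_h\dot\Psi(t_0)^2>0,\qquad j(t_0+4K)=-4K_h\dot\Psi(t_0)^2<0 .$$
The function $\dot\Psi$ has two zeros in $(t_0,t_0+4K)$. By Sturm's separation theorem, $j$ has at most two zeros in $(t_0,t_0+4K]$. The signs above then show that it has exactly one, and that this zero lies beyond $t_0+2K$.

If $j$ has no zero in $(t_0,t_0+T)$, then $L\ge0$, and (\ref{lower}) with $v=0$ finishes the proof. Otherwise $L$ has index one, $j(t_0+T)<0$, and $K<r<\min\{r_1,2K\}$. Substituting $\Psi(\tau\pm r)=\beta\pm\alpha$ in the formula for $j$ gives $j(t_0+T)=2\Delta$, where $\Delta=\beta_\tau\alpha_h-\alpha_\tau\beta_h$. With Lemma \ref{period}, we have in this remaining case
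\begin{equation}\label{signs}
\Delta<0,\qquad F(r)<0,\qquad \partial_h\big(P(r)^2\big)>0,\qquad P(r)\ne0,\qquad \sin\beta\ne0 .
\end{equation}

\emph{Step 3: a Jacobi field.} Keep $k,\rho,r$ fixed. Since $\Delta\neq0$, we can vary $(\tau,h)$ so that $\delta\alpha=0$ and $\delta\beta=1$, and then $\delta h=-\alpha_\tau/\Delta$. Take also $\delta\chi=-1$. This is a variation through extremals in which $\theta(0)$ and $\theta(T)$ do not change. Put $\eta_0=\delta\theta$ and $v_0=\delta q=-i\rho e^{i\chi}$. Linearizing (\ref{EL}) gives
$$L(\eta_0,\eta)=-\langle\ell\eta,v_0\rangle\ \text{ for all }\eta,\qquad \delta z(T)=\ell\eta_0-\overline Mv_0 .$$
Consequently
\begin{equation}\label{kappa}
\kappa:=\langle\delta z(T),v_0\rangle=-L(\eta_0,\eta_0)-\langle\overline Mv_0,v_0\rangle .
\end{equation}
We can also compute $\kappa$ from (\ref{end}). Using $\beta_r=\Pi\sin\beta$ and the second identity in (\ref{twoinv}),
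$$\kappa=I+2\,\delta\beta_r=I+2\Pi\cos\beta+2\sin\beta\;\delta\Pi=-2F(r)+2\sin\beta\;\delta\Pi .$$
The first identity in (\ref{twoinv}) shows that $\Pi\neq0$ and that $2\Pi\,\delta\Pi=\partial_h(P^2)\,\delta h$. Since $\delta h=-\beta_r/\Delta=-\Pi\sin\beta/\Delta$, we conclude from (\ref{signs}) that
$$\kappa=-2F(r)-\frac{\partial_h(P^2)\,\sin^2\beta}{\Delta}>0 .$$

\emph{Step 4: conclusion.} By (\ref{kappa}), $L(\eta_0,\eta_0)<0$. So every $\eta$ can be written as $\eta'+c\eta_0$ with $L(\eta',\eta_0)=0$. As $L$ has index one, $L(\eta',\eta')\ge0$. Taking $v=cv_0$ in (\ref{lower}) gives
$$\delta^2\mathcal A_k\ge L(\eta',\eta')+c^2\kappa\ge0,$$
which completes the proof.
\end{proof}

\subsection{Minimizers with free phase}

Define
$$\mathcal E(\lambda)=(k,\theta(1),z(1)),\qquad N=\{\lambda:\ t_*(\lambda)>1\},\qquad N_0=N\cap\mathcal E^{-1}(\mathbb R\times\Omega).$$

\begin{proposition}\label{global}
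The map $\mathcal E:N_0\to\mathbb R\times\Omega$ is an analytic diffeomorphism. For $\lambda\in N_0$, the curve $\gamma_\lambda$ is the only $k$-minimizer on $[0,1]$ with final values $\theta(1),z(1)$. For every $\lambda$, the curve $\gamma_\lambda$ is $k$-minimizing on $[0,T]$ if and only if $T\le t_*(\lambda)$.
\end{proposition}

\begin{proof}
The set $N$ is open by Lemma \ref{cont}, and $\mathcal E$ is a local diffeomorphism on it by Proposition \ref{conj}.

Next, $\mathcal E:\mathbb R^4\to\mathbb R^4$ is proper. Indeed, $Mn=n$ and $M\ge1$, so (\ref{EL}) gives $\langle z(1),q\rangle\le|k||q|-|q|^2$. Hence
\begin{equation}\label{bound}
|q|\le|k|+|z(1)| .
\end{equation}
By (\ref{pend}) this bounds $\ddot\theta$, and then $\theta(1)=\int_0^1\dot\theta$ bounds $\dot\theta(0)$.

By Proposition \ref{maxwell}, no $\lambda$ with $t_*(\lambda)=1$ is sent into $\mathbb R\times\Omega$. So for compact $C\subset\mathbb R\times\Omega$, the set
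$$N_0\cap\mathcal E^{-1}(C)=\{t_*\ge1\}\cap\mathcal E^{-1}(C)$$
is compact. Thus $\mathcal E:N_0\to\mathbb R\times\Omega$ is a proper local diffeomorphism, and the number of preimages is constant on each of the four components.

To find this number, consider the two points $(k,\theta,z)=(0,\pm1,0)$. By (\ref{bound}), each has just one preimage in $\mathbb R^4$, namely the one with $k=0$, $q=0$, $\dot\theta(0)=\pm1$. This preimage is not trapped, so it lies in $N$. By properness, all nearby points have exactly one preimage, which lies in $N$. Every component of $\mathbb R\times\Omega$ contains such points. This proves the first assertion.

Given $(k,\theta,z)\in\mathbb R\times\Omega$, a $k$-minimizer exists and has the form $\gamma_\lambda$. By Proposition \ref{maxwell} we have $t_*(\lambda)>1$, so $\lambda$ is the unique preimage in $N_0$. This proves the second assertion.

Since $\mathcal E$ is open on $N$ and $\Omega$ is dense, $N_0$ is dense in $N$. By fact (a), $\gamma_\lambda$ is $k$-minimizing on $[0,1]$ for all $\lambda\in N$. After rescaling time, $\gamma_\lambda$ is $k$-minimizing on $[0,T]$ for every $T<t_*$, and for $T=t_*$ by passing to the limit. The converse is Proposition \ref{maxwell}.
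\end{proof}

\subsection{The cut time on $\widetilde G$}

A $k$-minimizer is always a shortest path, but there is no general reason for the converse to hold. Here it will follow from the uniqueness in Proposition \ref{global}. We can now prove our main result.

\begin{theorem}\label{main}
Assume (\ref{hyp}). The following statements hold on $\widetilde G$.
\begin{enumerate}
\item For every $(\theta,z)$, the function $\sigma\mapsto d(\theta,z,\sigma)^2$ is convex. It is strictly convex if $(\theta,z)\in\Omega$.
\item Every shortest path is $k$-minimizing for some $k$. In particular, it is one of the geodesics $\gamma_\lambda$.
\item If the orientation $\theta(t)$ of $\gamma_\lambda$ is monotone, possibly constant, then $t_{\rm cut}(\lambda)=+\infty$. Otherwise $\theta(t)$ has least period $4K$, and
$$t_{\rm cut}(\lambda)=\min\{2r_1,\,4K\},$$
where $r_1$ is the unique zero in $(K,3K)$ of the function $F$ in (\ref{PF}).
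\item The map $\lambda\mapsto\gamma_\lambda(1)$ is an analytic diffeomorphism from $N_0$ onto $\Omega\times\mathbb R$. For $\lambda\in N_0$, the curve $\gamma_\lambda|_{[0,1]}$ is the only shortest path to its endpoint. The distance $d$ is analytic on $\Omega\times\mathbb R$, and the cut locus lies in $\{\theta=0\}\cup\{m=0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We parametrize curves on $[0,1]$. Fix $(\theta,z)$ and put $D(\sigma)=\frac12d(\theta,z,\sigma)^2$, which is the least value of $\frac12\int|u|^2$ among the curves ending at $(\theta,z,\sigma)$. A curve ending over $(\theta,z)$ is $k$-minimizing if and only if it is a shortest path and its final phase minimizes $D(\sigma)-k\sigma$.

Suppose first that $(\theta,z)\in\Omega$. Let $\gamma^k$ be the unique $k$-minimizer and let $\sigma(k)$ be its final phase. By Proposition \ref{global}, both are analytic in $(k,\theta,z)$. Let $\delta\sigma$ be the first variation of the functional $\int\langle n,\dot z\rangle$ at $\gamma^k$. It is nonzero, because $\theta(t)$ is not constant and $\delta\sigma(0,\zeta)=-\int\langle\dot n,\zeta\rangle$. Differentiating the Euler--Lagrange equations in $k$ gives
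$$\delta^2\mathcal A_k(\partial_k\gamma^k,\cdot)=\delta\sigma .$$
So $\partial_k\gamma^k\ne0$. By Proposition \ref{conj} and fact (b),
$$\sigma'(k)=\delta^2\mathcal A_k(\partial_k\gamma^k,\partial_k\gamma^k)>0 .$$
Moreover, for every $\sigma_0$ we have $D(\sigma(k))-k\sigma(k)\le D(\sigma_0)-k\sigma_0$, and hence
$$k\,(\sigma(k)-\sigma_0)\ge-D(\sigma_0).$$
It follows that $\sigma(k)\to\pm\infty$ as $k\to\pm\infty$. Thus $k\mapsto\sigma(k)$ is a diffeomorphism of $\mathbb R$.

At each point $\sigma(k)$, the graph of $D$ has a supporting line of slope $k$ which touches it only there. So $D$ is strictly convex. Since $\Omega$ is dense and $d$ is continuous, $D$ is convex for every $(\theta,z)$. This proves 1.

Given a shortest path to $(\theta,z,\sigma)$, let $k$ be a subgradient of $D$ at $\sigma$. Then $\sigma$ minimizes $D(\sigma)-k\sigma$, so the path is $k$-minimizing. This proves 2.

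For 3, Proposition \ref{global} gives $t_{\rm cut}\ge t_*$ for all $\lambda$. This settles the case where $\lambda$ is not trapped. If $\lambda$ is trapped with $\psi_*=0$, then $u_1=u_2=0$. The curve is then always shortest, because $|\dot\sigma|\le|u|$ along every horizontal curve. These are exactly the cases in which $\theta(t)$ is monotone.

In the remaining case $\lambda$ is trapped and $\psi_*>0$. Suppose that $\gamma_\lambda$ is shortest on $[0,T]$. By 2, it is $k'$-minimizing for some $k'$. Since $\theta(t)$ is not constant, the curve determines its parameter, so $k'=k$. Proposition \ref{global} now gives $T\le t_*$.

Finally, the map in 4 is the composition of $\mathcal E$ with $(k,\theta,z)\mapsto(\theta,z,\sigma(k))$, and both are analytic diffeomorphisms. A shortest path to $(\theta,z,\sigma(k))$ is $k$-minimizing, so it equals $\gamma^k$. Its length is the speed of $\gamma_\lambda$, which is analytic on $N_0$. The statement on the cut locus follows from 3 and Proposition \ref{maxwell}.
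\end{proof}

\begin{remark}
For equal weights ($b=0$), scale time so that $A=1$. In terms of Jacobi functions of modulus $\sin(\psi_*/2)$, and with $\mathrm E(r)=\int_0^r\mathrm{dn}^2$, one has $P=\mathrm{sn}\,\mathrm{dn}/\mathrm{cn}$ and
$$F(r)\,\mathrm{cn}\,r=\mathrm{sn}\,r\,\mathrm{dn}\,r-\big(2\mathrm E(r)-(1+\rho^2)r\big)\,\mathrm{cn}\,r .$$
Setting $\rho=0$ in this formula gives the function which defines a Maxwell time of inflectional elasticae in \cite[(2.22)]{SS}. Similarly, if $k=0$, $B=1$ and $b\to\infty$, then $\dot F$ tends to $\mathrm{dn}^2/\mathrm{cn}^2$ with modulus $\sin\psi_*$. The equation $F=0$ then becomes the Maxwell equation for oscillating geodesics on $SE(2)$ in \cite{MS}.
\end{remark}

\subsection{Shortest paths and linear control systems}

The distance on $G$ is a minimum over the infinitely many lifts of a point. Theorem \ref{main} leaves only four of them.

\begin{corollary}
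Assume (\ref{hyp}), and let $g\in G$ be represented by $(\theta,z,\sigma)$ with $0\le\theta<2\pi$. For $\vartheta\in\{\theta,\theta-2\pi\}$, let $\sigma_\vartheta$ be the final phase of a $0$-minimizer ending over $(\vartheta,z)$. Let $\sigma_\vartheta^-\le\sigma_\vartheta<\sigma_\vartheta^+$ be the two consecutive elements of $\sigma+\Lambda\mathbb Z$ which enclose it. Then the distance in $G$ from the identity to $g$ is
$$\min\big\{d(\vartheta,z,\sigma_\vartheta^\pm):\ \vartheta=\theta,\ \theta-2\pi\big\}.$$
If $(\theta,z)\in\Omega$, then every shortest path to $g$ is the projection of one of the four corresponding shortest paths of $\widetilde G$.
\end{corollary}

\begin{proof}
A shortest path in $G$ lifts to a shortest path in $\widetilde G$, so its controls are analytic. Suppose that the lift has $|\theta(1)|>2\pi$. Then $\theta(T)=\pm2\pi$ for some $T<1$. Applying $S_1$ on $[0,T]$ changes neither the length nor the point of $G$ reached at time $T$, so it produces another shortest path to $g$. Its controls agree with the old ones on $[T,1]$, hence everywhere. This is absurd, since $S_1$ changes the sign of $\theta(T)$.

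Therefore $|\theta(1)|\le2\pi$. Also $d(2\pi,z,\sigma)=d(-2\pi,z,\sigma)$ by $S_1$, so the two stated values of $\vartheta$ suffice. The convex function $d(\vartheta,z,\cdot)^2$ has a minimum at $\sigma_\vartheta$. Its minimum over $\sigma+\Lambda\mathbb Z$ is therefore attained at $\sigma_\vartheta^-$ or $\sigma_\vartheta^+$.

If $(\theta,z)\in\Omega$, then also $(\theta-2\pi,z)\in\Omega$. Strict convexity excludes all other lifts, and Theorem \ref{main} gives one shortest path to each of the four.
\end{proof}

\medskip

We now turn to linear control systems in the sense of \cite{AT}. For $W=c_2X_2+c_3X_3$, let $\mathcal X_W$ be the linear vector field whose flow is $g\mapsto\exp(tW)g\exp(-tW)$. In the notation of \cite{DKA}, these are the drifts with matrix $c_2J$, with $a=0$, and with $\xi$ a multiple of $e_1$. Consider
$$\Sigma_W:\qquad \dot g=\mathcal X_W(g)+u_1X_1(g)+u_2X_2(g)+u_3X_3(g),\qquad u\in L^2([0,T],\mathbb R^3).$$

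\begin{corollary}
Assume (\ref{hyp}). Let $g=(\theta,z,\sigma)\in\widetilde G$ and $T>0$. The least value of $\int_0^T|u|^2dt$ among the controls which steer $\Sigma_W$ from the identity to $g$ in time $T$ is
$$\frac1T\,d\big(\exp(-TW)g\big)^2+2c_2\theta+2c_3\sigma-T(c_2^2+c_3^2).$$
The optimal trajectories are the curves $\exp(tW)\gamma_\lambda(t)$ with $\gamma_\lambda(T)=\exp(-TW)g$ and $T\le t_{\rm cut}(\lambda)$.
\end{corollary}

\begin{proof}
The field $\mathcal X_W$ is the right-invariant field of $W$ minus the left-invariant one. Hence $g(t)$ solves $\Sigma_W$ if and only if $\gamma(t)=\exp(-tW)g(t)$ is horizontal with control $v=u-(0,c_2,c_3)$. By (\ref{system}),
$$\int_0^Tv_2\,dt=\theta-c_2T,\qquad \int_0^Tv_3\,dt=\sigma-c_3T .$$
So $\int|u|^2=\int|v|^2+2c_2\theta+2c_3\sigma-T(c_2^2+c_3^2)$. The first term is least exactly when $\gamma$ is a shortest path, and Theorem \ref{main} describes these.
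\end{proof}

\begin{remark}
The systems of \cite{DKA} have one input, and we have not used their results. More than one input is in fact needed on $G$. A flow of automorphisms acts trivially on the two-dimensional torus $G/[G,G]$, so a linear system on $G$ with a single input cannot satisfy the rank condition.
\end{remark}

We close with two consequences for completion in the model, when orientation and phase are counted with their full turns. First, the completion between two cells can be ambiguous only if the cells have the same orientation, or if their retinal displacement is orthogonal to the mean direction of the two contours. These are the conditions $\theta=0$ and $m=0$. Second, along a geodesic with finite cut time, the speed $u_1$ along the contour vanishes at intervals of $2K$, while $t_{\rm cut}>2K$. So a geodesic arc on which $u_1$ does not vanish is always a shortest path in $\widetilde G$. This is the analogue of the optimality of cuspless geodesics in $SE(2)$ \cite{BDRS}.

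\end{document}
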